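# Using Randomization and Approximate Models to Beat the Monte Carlo Rate in Smooth Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the randomized complexity of discounted Markovian decision problems on $[0,1]^d$ with finitely many actions, a bounded utility and a bounded transition density. Let $H=1/(1-\beta)$, and fix the number of actions and the bounds. Under Lipschitz conditions, Rust (1997) solved such problems at cost $O(d^4H^9/\epsilon^4)$. We prove that if a model uniformly within $\delta$ of the true one is known, then $\tilde O(1+\delta^2H^4/\epsilon^2)$ evaluations of the true model determine the value of a state, whatever the dimension. For $r$ times differentiable models in fixed dimension this gives $\tilde O\big((H^2/\epsilon)^{2d/(d+r)}\big)$ evaluations, and the same total cost when $\beta$ is fixed. For mixed smoothness $r$ with sufficiently summable weights it gives $(H^2/\epsilon)^{2/(2r+1)+o(1)}$ evaluations for the value of a state, independently of $d$. We prove matching lower bounds for $\beta\ge1/2$, small $\epsilon$ and large enough class constants, assuming $\delta\le1/H$ in the first result. This settles, up to logarithms, Rust's question about smooth problems.

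**Keywords:** dynamic programming, curse of dimensionality, random Bellman operator, multilevel Monte Carlo, control variates, information-based complexity

## 1. Introduction

This paper shows how an approximate model can be used to speed up the randomized solution of a *discrete decision process* (DDP). In a DDP the state $s$ lies in $S=[0,1]^d$ and the action $a$ lies in a finite set $A$. The decision maker receives utility $u(s,a)$, moves according to a density $p(y|s,a)$, and discounts by $\beta\in(0,1)$. The object to be computed is the value function $V$, which solves

$$V(s)=\max_{a\in A}\Big[u(s,a)+\beta\int V(y)\,p(y|s,a)\,dy\Big].\tag{1.1}$$

We write $H=1/(1-\beta)$ and normalize $|u|\le1$.

For Lipschitz $u$ and $p$, Chow and Tsitsiklis (1989) showed that deterministic algorithms need $\Omega\big((H^2/\epsilon)^{2d}\big)$ evaluations to reach accuracy $\epsilon$. Rust (1997) removed the exponential dependence on $d$ by replacing the integral in (1.1) with an average over random points. If $K$ bounds $p$ and its Lipschitz constant, his main theorem gives the cost

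$$O\left(\frac{|A|^5d^4K^4H^8}{|\log\beta|\,\epsilon^4}\right).\tag{1.2}$$

He asked for tight bounds. He also conjectured that a method like that of Bakhvalov (1959) would be optimal for $r$ times differentiable problems, with an exponent that he described as the square of $d/r$.

Later work has widened the setting. Belomestny, Schoenmakers and Zorina (2025) obtain cost $\epsilon^{-4}$ for finite horizon problems with general compact action sets. For algorithms that simulate transitions, Beck, Jentzen, Kleinberg and Kruse (2025) obtain a polynomial cost whose exponent depends on $\beta$. In the same model, Belomestny (2026) proves that continuity of the transition law in total variation gives the optimal exponent 2 for fixed $d$ and $\beta$. Rust, Traub and Woźniakowski (2002) break the curse deterministically when the domain of the operator has special structure. Bray (2022) shows that polynomial bounds on $K$ severely restrict the dynamics.

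Bakhvalov's method integrates an approximation exactly and applies Monte Carlo only to the remainder, so that the two errors multiply. The closest precedent for our results is Heinrich and Mathé (1993), who carried this out for linear Fredholm equations with $C^r$ data and found the optimal error $n^{-r/(2d)-1/2}$. The maximum in (1.1) obstructs their approach. It gives $V$ kinks however smooth the data are, and it turns sampling noise into bias.

Our main theorem says that the two errors multiply nonetheless. Suppose we know functions $u_0,p_0$ that are uniformly within $\delta$ of $u,p$. Then, up to logarithms,

$$|A|K^4\left(1+\frac{\delta^2H^4}{\epsilon^2}\right)\tag{1.3}$$

evaluations of $u$ and $p$ suffice to find the value of any given state. No smoothness is needed. This algorithm economizes on evaluations only. A second algorithm has polynomial running time and satisfies (1.3) with $KH$ in place of $K^4$. Under Rust's Lipschitz conditions, both reach his uniform error criterion at an additional cost nearly linear in $d$. Even with $u_0=p_0=0$, the second algorithm lowers the power of every parameter in (1.2).

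The factor $\delta^2$ is what takes us below the Monte Carlo exponent 2, because for smooth problems we can build $u_0,p_0$ by interpolation. The resulting numbers of evaluations are as follows.

| Smoothness of $u$ and $p$ | Evaluations | Dependence on $d$ |
|---|---|---|
| $r$ bounded derivatives | $\tilde O\big((H^2/\epsilon)^{2d/(d+r)}\big)$ | constants depend on $d$ |
| mixed derivatives of order $r$, weights with $\sum_j\gamma_j^{1/(r+1)}<\infty$ | $(H^2/\epsilon)^{2/(2r+1)+o(1)}$ | none for pointwise error, nearly linear for uniform error |

Both exponents are optimal, jointly in $H$ and $\epsilon$, when $\beta\ge1/2$, the derivative bounds exceed a fixed threshold and $\epsilon$ is small. In the first row "small" means $\epsilon\le c\min(1,H^{1-d/r})$. In that row we also bound the total cost, arithmetic included, by $H$ times the stated quantity. So Rust's conjecture is correct about the method, and with $m=d/r$ the true exponent is $2m/(m+1)$. In the second row, one mixed derivative already gives the exponent $2/3$ in every dimension.

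Several ingredients are borrowed. Multilevel sampling is due to Heinrich (1998) and Giles (2008). It was applied to maxima of conditional expectations by Giles and Goda (2019), and to Bellman equations by Beck et al. (2025) and Belomestny (2026), who combines it with a coarse table. Rakhsha, Wang, Ghavamzadeh and Farahmand (2022) split a transition kernel into an approximate model and a remainder in order to save iterations. Other sources are credited where they are used.

Section 2 fixes the assumptions and the cost model. Section 3 constructs a multilevel random Bellman operator and bounds its error. Section 4 gives the algorithms and the complexity bounds, and Section 5 lists what remains open. Longer proofs are in Section 6.

## 2. Bellman Operators and Surrogate Models

All functions are Borel, $\lambda$ is Lebesgue measure on $S$, and $\|\cdot\|$ is the supremum norm. Throughout, $0<\epsilon\le1$. We use three assumptions.

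**(A1)** $|u|\le1$, and each $p(\cdot|s,a)$ is a probability density bounded by $K$.

**(A2)** $|u(s,a)-u(s',a)|\le|s-s'|$ and $\int|p(y|s,a)-p(y|s',a)|\,dy\le K|s-s'|$.

**(A3)** The algorithm knows a *surrogate* $(u_0,p_0)$ with $|u-u_0|\le\delta$ and $|p-p_0|\le\delta$, where $0<\delta\le K$.

Note that $K\ge1$. After $u$ is rescaled, Rust's assumptions imply (A1) and (A2). Assumption (A3) always holds for the zero surrogate with $\delta=K$. The function $p_0$ need not be continuous, nonnegative or normalized. We write $q=p-p_0$.

**Definition 2.1:** An *evaluation* is the computation of one value of $u$ or $p$. A random algorithm stores data from which $\hat V(s)$ can be computed at any $s$. As in Rust's method, computing $\hat V(s)$ may take further evaluations. We charge for producing the data and for computing $\hat V$ at one state. The *pointwise error* is $\sup_sE|\hat V(s)-V(s)|$, and the *uniform error* is $E\|\hat V-V\|$.

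For a class of problems, $n^{pt}(\epsilon)$ and $n^{unif}(\epsilon)$ denote the least worst case expected numbers of evaluations that guarantee error $\epsilon$ in these two senses. The total cost $comp^{unif}(\epsilon)$ also counts real arithmetic operations, comparisons and draws of random points. Thus $n^{pt}\le n^{unif}\le comp^{unif}$. The symbol $\tilde O$ hides a fixed power of $\log(2|A|KH/\epsilon)$, and also of $\log 2d$ in bounds that contain $d$.

Let $\Gamma$ be the Bellman operator, so that (1.1) reads $V=\Gamma V$. For $Q:S\times A\to\mathbb R$, let $\Phi(Q)(s)$ be $\max_aQ(s,a)$ truncated to $[-H,H]$, and put

$$\mathcal GQ(s,a)=u(s,a)+\beta\int\Phi(Q)(y)\,p(y|s,a)\,dy.$$

Since $1+\beta H=H$, we have $\Phi(\mathcal GQ)=\Gamma\Phi(Q)$. The function $Q^*=u+\beta\int Vp$ satisfies $\Phi(Q^*)=V$.

Intermediate errors will be measured by the seminorm

$$\|W\|_*=\sup_{s,a}\int|W(y)|\,p(y|s,a)\,dy\ \le\ \min\big(\|W\|,\,K\|W\|_1\big).$$

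**Lemma 2.1:** *Under (A1), bounded functions $W,W'$ satisfy*

$$\|\Gamma W-\Gamma W'\|\le\beta\|W-W'\|_*,\tag{2.1}$$

$$\|W-V\|_*\le KH\,\|W-\Gamma W\|_1.\tag{2.2}$$

*If $|W|\le2H$ everywhere and $|W|\le x$ outside a set of measure $\mu$, then*

$$\max\big(\|W\|_*,\|W\|_1\big)\le x+2KH\mu.\tag{2.3}$$

Inequalities (2.1) and (2.3) follow from the definitions. For (2.2), which is a bound of the type studied by Munos (2007), use $\|W-V\|_*\le K\|W-\Gamma W\|_1+\beta\|W-V\|_*$.

## 3. Multilevel Random Bellman Operators

### 3.1 Integrating a Lipschitz Function of an Expectation

Let $F:S\to\mathbb R^n$ have the form

$$F(y)=f(y)+E\,Y(y,\omega),\qquad Y(y,\omega)\in[-\nu,\nu]^n,\tag{3.1}$$

where $f$ is known and $\omega$ can be sampled. Let $\Psi:\mathbb R^n\to[-H,H]$ be 1-Lipschitz in the maximum norm. Put $W=\Psi(F)$ and $W_{-1}=\Psi(f)$. We want to integrate $W-W_{-1}$ at a cost governed by $\nu$.

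Given a tolerance $\eta>0$ and a confidence parameter $\Lambda\ge1$, set

$$t=\log(e+40n\nu/\eta),\qquad\rho_\ell=\nu\sqrt{2t}\,2^{-\ell/2},$$

$$L=\min\{\ell\ge0:\rho_\ell\le\eta/4\},\qquad N_\ell=\big\lceil80K\Lambda(L+1)(1+\rho_\ell^2/\eta^2)\big\rceil.$$

For independent draws $\omega_1,\omega_2,\dots$ and $\ell\ge0$, let

$$W_\ell(y)=\Psi\Big(f(y)+2^{-\ell}\sum_{i\le2^\ell}Y(y,\omega_i)\Big).$$

Let $D_\ell(y)$ be $W_\ell(y)-W_{\ell-1}(y)$ truncated to $[-3\rho_\ell,3\rho_\ell]$. For each $\ell\le L$ draw $N_\ell$ independent uniform points $y_{\ell i}$. At each of them compute a copy $D_{\ell i}$ of $D_\ell(y_{\ell i})$ from fresh draws of $\omega$. Define

$$\xi(g)=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}D_{\ell i}\,g(y_{\ell i}).\tag{3.2}$$

**Lemma 3.1:** *For every fixed probability density $g\le K$,*

$$P\Big\{\Big|\xi(g)-\int(W-W_{-1})\,g\Big|>\eta\Big\}\le2e^{-\Lambda}.$$

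*Moreover $|D_{\ell i}|\le2H$ and $2^L\le1+64t\nu^2/\eta^2$. The construction uses $O\big(K\Lambda(L+1)^2t\,(1+\nu^2/\eta^2)\big)$ values of $Y$.*

### 3.2 The Operator and Its Error

To iterate this construction, we need a class of functions of the form (3.1) that it maps into itself. Let $J=\lceil C_0\log(2|A|KH/\epsilon)\rceil$, where $C_0$ is an absolute constant chosen below.

**Definition 3.1:** A function $Q$ is *stored* if it is given as

$$Q(s,a)=f(s,a)+(u-u_0)(s,a)+\sum_j\frac1{|Z_j|}\sum_{z\in Z_j}w_z\,q(z|s,a).\tag{3.3}$$

Here $f$ can be computed without evaluations, the *blocks* $Z_j$ are at most $J$ finite lists of points, and the known weights satisfy $|w_z|\le2H$.

For example, $u$ is stored, with $f=u_0$ and no blocks. Let $\omega$ pick one uniform element $z_j$ of each block, and put

$$Y=(u-u_0)(s,a)+\sum_jw_{z_j}q(z_j|s,a).$$

This puts a stored function in the form (3.1), with $n=|A|$ and

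$$\nu=\delta(1+2HJ).$$

One value of $Y$ costs at most $|A|(J+1)$ evaluations.

We will always have $n\le2|A|$ and $\epsilon/(200KH)\le\eta\le1$. Then $L=O\big(\log(2|A|KHJ/\epsilon)\big)$, so we can fix $C_0$ large enough that $L+3\le J$.

**Definition 3.2:** For stored $Q$, construct $\xi$ with $F=Q$ and $\Psi=\Phi$. Draw $N=\lceil2\Lambda\delta^2H^2/\eta^2\rceil$ further uniform points $x_i$. The *multilevel random Bellman operator* is

$$\hat{\mathcal G}Q(s,a)=u(s,a)+\beta\Big[I(s,a)+\frac1N\sum_{i=1}^NW_{-1}(x_i)\,q(x_i|s,a)+\xi\big(p(\cdot|s,a)\big)\Big].\tag{3.4}$$

Here $I(s,a)$ is the average of $W_{-1}(y)\,p_0(y|s,a)$ over another $\lceil8\Lambda K^2H^2/\eta^2\rceil$ uniform points. It requires no evaluations.

**Theorem 3.1:** *Assume (A1) and (A3), and let $Q$ be stored. Then $\hat{\mathcal G}Q$ is stored with $L+2$ blocks, and for each $(s,a)$,*

$$P\big\{|\hat{\mathcal G}Q(s,a)-\mathcal GQ(s,a)|>3\eta\big\}\le6e^{-\Lambda}.\tag{3.5}$$

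*The number of evaluations needed to construct $\hat{\mathcal G}Q$ and compute it at one state is*

$$\tilde O\big(\Lambda|A|K\,(1+\delta^2H^2/\eta^2)\big).\tag{3.6}$$

*Suppose several stored functions have the same blocks, and the same random numbers are used for each. Then one set of evaluations serves to construct all their images, and the images again have common blocks.*

**Corollary:** *The set on which $|\Phi(\hat{\mathcal G}Q)-\Gamma\Phi(Q)|>3\eta$ has expected measure at most $6|A|e^{-\Lambda}$.*

## 4. Complexity Bounds for Successive Approximations and List Refinement

We use the operator in two ways. *Successive approximations* applies it about $H\log(H/\epsilon)$ times, with fresh samples each time.

*List refinement* needs only $O(\log(2KH/\epsilon))$ rounds. It rests on the identity

$$Q^*=\mathcal GQ+\beta\int\big(V-\Phi(Q)\big)\,p.\tag{4.1}$$

To halve the error of $Q$, it is enough to know $V-\Phi(Q)$ roughly at $\tilde O(K)$ random points. We do not know these values, so we keep every rounded possibility in a list. All members of the list share their evaluations. At the end we choose the member with the smallest estimated Bellman residual. Sampling a sparse approximation is Maurey's empirical method (Pisier, 1981), and Lipton, Markakis and Mehta (2003) combine such sampling with enumeration to find equilibria.

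**Theorem 4.1:** *Assume (A1) and (A3).*

*(a) Successive approximations attains pointwise error $\epsilon$ with*

$$\tilde O\big(|A|KH\,(1+\delta^2H^4/\epsilon^2)\big)$$

*evaluations. Its numbers of arithmetic operations and of calls to the surrogate are polynomial in $d,|A|,K,H$ and $1/\epsilon$.*

*(b) List refinement attains pointwise error $\epsilon$ with*

$$\tilde O\big(|A|K^4(1+\delta^2H^4/\epsilon^2)\big)$$

*evaluations.*

*If (A2) also holds, both statements hold for the uniform error after the number of evaluations is increased by*

$$\tilde O\big(d|A|K\,(1+\delta^2H^2/\epsilon^2)\big).\tag{4.2}$$

**Corollary 1:** *Under (A1) and (A3), each value function of a $T$-period problem can be computed with pointwise error $\epsilon$ using $\tilde O\big(T|A|K(1+\delta^2H^4/\epsilon^2)\big)$ evaluations in all. Under (A2), uniform error costs an additional $T$ times (4.2).*

**Corollary 2:** *Under (A1) and (A2) alone, $comp^{unif}(\epsilon)=\tilde O\big(|A|K^3(H^5+dH^2)/\epsilon^2\big)$.*

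For accurate surrogates, the dependence of part (b) on $\delta$, $H$ and $\epsilon$ is optimal up to logarithms.

**Theorem 4.2:** *There are absolute constants $K_0,c>0$ with the following property. Let $K\ge K_0$, $\beta\ge1/2$, $\delta\le1/H$ and $\epsilon\le c\,\delta H^2$. For every $d$ and $A$ there is a surrogate for which the class defined by (A1)–(A3) has $n^{pt}(\epsilon)\ge c\,\delta^2H^4/\epsilon^2$.*

We turn to smooth problems. Here no surrogate is supplied, and we pay for building one. For an integer $r\ge1$ and $R\ge1$, let $\mathcal C^r(R)$ be the class of DDPs in which $u(\cdot,a)$ and $p(\cdot|\cdot,a)$ have continuous partial derivatives of total orders $0,\dots,r$, all bounded by $R$.

**Theorem 4.3:** *Fix $d,r,R$ and $|A|$, on which all constants may depend. On $\mathcal C^r(R)$,*

$$n^{unif}(\epsilon)=\tilde O\Big((H^2/\epsilon)^{\frac{2d}{d+r}}\Big),\qquad comp^{unif}(\epsilon)=\tilde O\Big(H\,(H^2/\epsilon)^{\frac{2d}{d+r}}\Big).$$

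*If $R\ge R_0(d,r)$, $\beta\ge1/2$ and $\epsilon\le cH^{1-d/r}$, then*

$$n^{pt}(\epsilon)\ge c\,(H^2/\epsilon)^{\frac{2d}{d+r}}.$$

For fixed $\beta\ge1/2$ and $R\ge R_0$, the total cost is therefore $\epsilon^{-2d/(d+r)}$ up to logarithms. This is the exponent that Heinrich and Mathé found for linear equations.

That exponent approaches 2 as $d$ grows. To obtain a smaller one in all dimensions, fix weights $1=\gamma_1\ge\gamma_2\ge\dots\ge0$, and give the variables $s_j$ and $y_j$ the weight $\gamma_j$. Let $\mathcal M^r(R,\gamma)$ be the class of DDPs with the following property. Every partial derivative of $u(\cdot,a)$ or $p(\cdot|\cdot,a)$ of order at most $r$ in each variable is continuous, and is bounded by $R$ times the product of the weights of the distinct variables differentiated.

**Theorem 4.4:** *Suppose $\sum_j\gamma_j^{1/(r+1)}<\infty$, and let $\tau>0$. On $\mathcal M^r(R,\gamma)$,*

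$$n^{pt}(\epsilon)=O\Big((H^2/\epsilon)^{\frac2{2r+1}+\tau}\Big),\qquad n^{unif}(\epsilon)=\tilde O\Big(d\,(H^2/\epsilon)^{\frac2{2r+1}+\tau}\Big).$$

*The constants depend on $r,R,\gamma,|A|$ and $\tau$, but not on $d$. With $H$ times as many evaluations, the total cost can be made polynomial in $d,H$ and $1/\epsilon$. If $R\ge R_0(r)$, $\beta\ge1/2$ and $\epsilon\le c(r)$, then for every $d$,*

$$n^{pt}(\epsilon)\ge c(r)\,(H^2/\epsilon)^{\frac2{2r+1}}.$$

## 5. Limitations and Open Questions

Our bounds are polynomial in the density bound $K$, as (1.2) is. They do not remove the restriction on the dynamics identified by Bray (2022).

List refinement examines $\exp(\tilde O(K))$ candidates. We do not know whether its number of evaluations can be attained in polynomial time. This is the source of the factor $H$ between the two upper bounds in Theorem 4.3. In Theorem 4.4 we prove that the total cost is polynomial, but not that it has the same exponent as the number of evaluations.

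The lower bounds concern high accuracy. We do not claim that the powers of $H$ are optimal when $\delta>1/H$ in Theorem 4.1, or when $\epsilon$ exceeds the threshold in Theorem 4.3. The exact logarithmic factors are also open.

## 6. Appendix: Proofs

We use two standard inequalities.

- *Hoeffding:* the mean of $N$ independent variables in $[-b,b]$ deviates from its expectation by more than $x$ with probability at most $2\exp(-Nx^2/2b^2)$.
- *Bernstein:* a sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\big(-x^2/(2v+2bx/3)\big)$.

**Proof of Lemma 3.1:** We first bound the bias. Fix $y$ and put $X_\ell=(|W_\ell-W|-\rho_\ell)_+$. Since $|W_{-1}-W|\le\nu\le\rho_{-1}$, we have $X_{-1}=0$. For $\ell\ge0$, Hoeffding's inequality gives

$$P\{|W_\ell-W|>x\}\le2n\exp(-tx^2/\rho_\ell^2).$$

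Hence

$$EX_\ell\le\int_{\rho_\ell}^\infty\frac x{\rho_\ell}\,2n\,e^{-tx^2/\rho_\ell^2}\,dx=\frac{n\rho_\ell e^{-t}}t,\qquad\sum_{\ell\ge0}EX_\ell\le5n\nu e^{-t}\le\frac\eta8.$$

Because $\rho_\ell+\rho_{\ell-1}\le3\rho_\ell$, truncation changes $W_\ell-W_{\ell-1}$ by at most $X_\ell+X_{\ell-1}$. Also $|W_L-W|\le\rho_L+X_L$. Telescoping gives

$$\Big|\sum_{\ell=0}^LED_\ell(y)-(W-W_{-1})(y)\Big|\le\rho_L+2\sum_\ell EX_\ell\le\frac\eta2.$$

So the bias of $\xi(g)$ is at most $\eta/2$.

The terms of (3.2) are independent. Since $\int g^2\le K$, their total variance is at most

$$\sum_\ell\frac{9K\rho_\ell^2}{N_\ell}\le\frac{9\eta^2}{80\Lambda}.$$

Since $\rho/(1+\rho^2/\eta^2)\le\eta/2$, each centered term is bounded by $6K\rho_\ell/N_\ell\le3\eta/(80\Lambda)$. By Bernstein's inequality, a deviation above $\eta/2$ has probability at most $2e^{-80\Lambda/76}\le2e^{-\Lambda}$.

The bound on $D_{\ell i}$ holds because $|\Psi|\le H$. If $L\ge1$, then $\rho_{L-1}>\eta/4$, which gives the bound on $2^L$. Finally, the number of values of $Y$ is

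$$\sum_\ell2^\ell N_\ell\le81K\Lambda(L+1)\sum_{\ell=0}^L\big(2^\ell+2t\nu^2/\eta^2\big).\qquad\blacksquare$$

**Proof of Theorem 3.1 and its Corollary:** With $W=\Phi(Q)$,

$$\int Wp=\int W_{-1}\,p_0+\int W_{-1}\,q+\int(W-W_{-1})\,p.$$

The three terms in brackets in (3.4) estimate these three integrals. Each is within $\eta$ of its target except with probability $2e^{-\Lambda}$. For the first two this is Hoeffding's inequality, with $|W_{-1}p_0|\le2KH$ and $|W_{-1}q|\le\delta H$. For the third it is Lemma 3.1. This proves (3.5). The corollary follows from a union bound over $a$ and Fubini's theorem.

Writing $\xi(p)=\xi(p_0)+\xi(q)$ puts (3.4) in the form (3.3), with known part

$$f_{\rm new}=u_0+\beta I+\beta\,\xi(p_0).\tag{6.1}$$

There is one block for each level and one for the points $x_i$, and all weights are at most $2H$ in absolute value. The count (3.6) follows from Lemma 3.1 and $\nu=\tilde O(\delta H)$.

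The new blocks, and the arguments at which $u$ and $p$ are evaluated, depend only on the old blocks and the random numbers. They do not depend on $f$ or on the weights. This proves the last assertion. $\blacksquare$

**Proof of Theorem 4.1:** Put $\mathrm{err}(Q)=\|\Phi(Q)-V\|_*$, which is at most $2H$. Every step below uses fresh randomness and is analyzed conditionally on the earlier steps.

*The last step.* We show that it suffices to produce a stored $Q$ with $E\,\mathrm{err}(Q)\le\epsilon/2$. Apply $\hat{\mathcal G}$ once more, with $\eta=\epsilon/10$ and $\Lambda=\log(12|A|H/\eta)$, and let $\hat V=\Phi(\hat{\mathcal G}Q)$. By (2.1) and (3.5),

$$E|\hat V(s)-V(s)|\le E\,\mathrm{err}(Q)+3\eta+2H\cdot6|A|e^{-\Lambda}\le\epsilon/2+4\eta.$$

Under (A2), equation (1.1) shows that $V$ is $(1+KH)$-Lipschitz. Take a regular grid $X$ such that every $s$ has a grid point $[s]$ within distance $\eta/(1+KH)$. Then $\log|X|=\tilde O(d)$. Increase $\Lambda$ by $\log|X|$ and set $\hat V(s)=\Phi(\hat{\mathcal G}Q)([s])$. A union bound over $X$ gives $E\|\hat V-V\|\le\epsilon/2+5\eta=\epsilon$. By (3.6), this step costs (4.2).

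*Part (a).* Take $\eta=\epsilon/(16H)$ and $\Lambda=\log(12|A|KH/\eta)$. Let $Q_0=u$ and $Q_{k+1}=\hat{\mathcal G}Q_k$. The corollary to Theorem 3.1, together with (2.1) and (2.3), gives

$$E\,\mathrm{err}(Q_{k+1})\le\beta\,E\,\mathrm{err}(Q_k)+4\eta.\tag{6.2}$$

Since $\mathrm{err}(Q_0)\le H$, the expected error after $\lceil H\log(4H/\epsilon)\rceil$ steps is at most $\epsilon/4+4\eta H=\epsilon/2$. Now (3.6) gives the number of evaluations.

Each known part (6.1) is a sum of polynomially many surrogate values with stored coefficients, and it is computed at polynomially many points. The remaining work is therefore polynomial.

*Part (b): building the list.* Put

$$\eta=\frac\epsilon{200KH},\qquad\mu=\frac\eta{2KH},\qquad b_k=H2^{-k},\qquad k^*=\min\{k:b_k<16\eta\},$$

$$\Lambda=\log\frac{8H(8k^*+10)|A|}{\epsilon\mu},\qquad m=\lceil140K\Lambda\rceil.$$

Start from $\mathcal L_0=\{u\}$. In round $k<k^*$, apply $\hat{\mathcal G}$ to every member of $\mathcal L_k$ with common random numbers, and draw $m$ uniform points $z_i$. Let $\mathcal L_{k+1}$ consist of all functions

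$$\hat{\mathcal G}Q(s,a)+\frac\beta m\sum_{i=1}^mv_i\,p(z_i|s,a),\qquad Q\in\mathcal L_k,\quad v_i\in\frac{b_k}4\{-4,\dots,4\}.\tag{6.3}$$

These functions are stored, with $L+3\le J$ common blocks. The final list has at most $9^{mk^*}$ members.

Call $Q$ *$k$-good* if $|\Phi(Q)-V|\le b_k$ outside a set of measure at most $\mu$. The function $u$ is 0-good. Suppose that $\mathcal L_k$ has a $k$-good member, and let $Q$ be the first one. It is determined before the randomness of round $k$ is drawn.

Let $D=V-\Phi(Q)$. Let $\bar D$ be $D$ truncated to $[-b_k,b_k]$ and rounded to the nearest multiple of $b_k/4$. By (2.3),

$$\|D-\bar D\|_*\le b_k/8+\eta.$$

Consider the member $Q^+$ of (6.3) with $v_i=\bar D(z_i)$, and fix $(s,a)$. The variables $\bar D(z_i)p(z_i|s,a)$ have variance at most $Kb_k^2$ and absolute value at most $Kb_k$. By Bernstein's inequality, their mean is within $b_k/8$ of $\int\bar Dp$ except with probability $2e^{-\Lambda}$. Combining this with (3.5) and (4.1), we get

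$$|Q^+(s,a)-Q^*(s,a)|\le3\eta+b_k/8+(b_k/8+\eta)\le b_{k+1}$$

except with probability $8e^{-\Lambda}$. By Fubini's theorem and Markov's inequality, $Q^+$ is $(k+1)$-good except with probability $8|A|e^{-\Lambda}/\mu$.

*Part (b): choosing from the list.* Let $\mathrm{res}(Q)=\|\Phi(Q)-\Gamma\Phi(Q)\|_1$. If $Q$ is $k^*$-good, then (2.3) bounds both $\|\Phi(Q)-V\|_1$ and $\mathrm{err}(Q)$ by $17\eta$. By (2.1), $\mathrm{res}(Q)\le34\eta$.

We estimate all the residuals with common random numbers and confidence parameter $\Lambda'=\Lambda+mk^*\log9$. First form $Q'=\hat{\mathcal G}Q$. By the corollary to Theorem 3.1, Markov's inequality and (2.3),

$$\|\Phi(Q')-\Gamma\Phi(Q)\|_1\le4\eta$$

except with probability $6|A|e^{-\Lambda'}/\mu$.

Next apply Lemma 3.1 with

$$F=(Q,Q'),\qquad\Psi(x,x')=\tfrac12|\Phi(x)-\Phi(x')|,\qquad g=1.$$

Estimate the integral of the known function $W_{-1}$ from $\lceil2\Lambda'H^2/\eta^2\rceil$ uniform points, add $\xi(1)$, and double the sum. The result is within $4\eta$ of $\|\Phi(Q)-\Phi(Q')\|_1$ except with probability $4e^{-\Lambda'}$.

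By a union bound over the list, every residual is estimated within $8\eta$ except with probability $10|A|e^{-\Lambda}/\mu$. Choose the member $Q$ with the smallest estimate. If no failure has occurred, then $\mathrm{res}(Q)\le50\eta$, and (2.2) gives $\mathrm{err}(Q)\le\epsilon/4$. The total probability of failure is at most $\epsilon/(8H)$. Hence $E\,\mathrm{err}(Q)\le\epsilon/2$.

In each of the $k^*+2$ stages, all members of the list share their evaluations. Since $\Lambda'=\tilde O(K)$, the total number is $\tilde O\big(|A|K^2(1+K^2\delta^2H^4/\epsilon^2)\big)$. $\blacksquare$

**Proof of Corollaries 1 and 2:** In the finite horizon problem, $V_T=\Phi(u)$ and $V_{t-1}=\Gamma V_t$. Run the iteration of part (a). Inequality (6.2) holds for $\|\Phi(Q_k)-V_{T-k}\|_*$, which starts at zero, so its expectation never exceeds $\epsilon/4$. Applying the last step to $Q_k$ gives the required approximation of $V_{T-k-1}$.

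For Corollary 2, use part (a) with the zero surrogate and $\delta=K$. Then $f$ and $I$ vanish identically, and the arithmetic satisfies the same bound as the evaluations. $\blacksquare$

All three lower bounds come from one family of problems. Let

$$S_0=\{s_1\le1/3\},\quad S_1=\{s_1\ge2/3\},\quad B=\{1/9\le s_1\le2/9\},\quad h=(2/3,0,\dots,0).$$

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals 0 on $[0,1/3]$ and 1 on $[2/3,1]$, and put $\kappa=1/\|\chi'\|$. Fix a smooth density $g_0$ that depends only on $y_1$, is supported in $\{0<y_1<1/3\}$, and is at least 1 on $B$.

Let $\varphi_1,\dots,\varphi_N$ take values in $[0,1]$, have disjoint supports in $B\times B$, and satisfy $\iint\varphi_j\ge c_1/N$. For $\sigma\in\{0,1\}^N$ and every action, put $u(s)=\kappa\chi(s_1)$ and

$$p_\sigma(y|s)=(1-\chi(s_1))\,g_0(y)+\chi(s_1)\,g_0(y-h)+\theta\sum_j\sigma_j\big[\varphi_j(s,y-h)-\varphi_j(s,y)\big].$$

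Functions are extended by zero outside $S$. For $0<\theta\le1$, each $p_\sigma(\cdot|s)$ is a probability density.

**Lemma 6.1:** *Let $\beta\ge1/2$, $\theta\le1/(2H)$ and $N\ge32$. Suppose an algorithm makes at most $N/4$ evaluations in expectation on each of these problems. Then for some $\sigma$,*

$$E|\hat V(0)-V_\sigma(0)|\ge\frac{\kappa c_1\theta H^2}{1536\sqrt N}.$$

**Proof:** The set $S_1$ is absorbing, so $V_\sigma=\kappa H$ there. From $S_0$ the process moves to $S_1$ with probability at most $\theta$, and otherwise stays in $S_0$. Thus $v=\sup_{S_0}V_\sigma$ satisfies $v\le\beta(v+\theta\kappa H)$, which gives $v\le\kappa H/2$.

Obtain $\sigma'$ from $\sigma$ by changing $\sigma_j$ from 0 to 1, and let $P,P'$ be the two transition operators. Then

$$V_{\sigma'}-V_\sigma=\sum_{t\ge0}\beta^{t+1}(P')^t(P'-P)V_\sigma,\qquad(P'-P)V_\sigma(s)\ge\frac{\theta\kappa H}2\int\varphi_j(s,y)\,dy.$$

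Starting from 0, the state at time $t\ge1$ has density at least $(1-\theta)^{t-1}/2$ on $B$. Since $\beta^2/(1-\beta(1-\theta))\ge H/6$, we obtain

$$V_{\sigma'}(0)-V_\sigma(0)\ge\Delta:=\frac{\kappa c_1\theta H^2}{24N}.\tag{6.4}$$

Now let $\sigma$ be uniform. Each evaluation depends on at most one bit $\sigma_j$, which we reveal to the algorithm. With probability at least $1/2$, it stops with $M\ge N/2$ bits unrevealed. Given its random numbers and the revealed bits, these $M$ bits are uniform.

We finish with the antichain argument of Erdős (1945). By (6.4), the settings of the unrevealed bits that put $V_\sigma(0)$ in a given half-open interval of length $\Delta$ form an antichain. By Sperner's theorem, their probability is at most $2^{-M}\binom M{\lfloor M/2\rfloor}\le\sqrt{2/N}$. The conditional probability of an error of at most $\Delta\sqrt N/16$ is therefore at most

$$(\sqrt N/8+1)\sqrt{2/N}<1/2.$$

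So the expected error, averaged over $\sigma$, is at least $\Delta\sqrt N/64$. $\blacksquare$

**Proof of Theorem 4.2:** Fix a nonzero smooth $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$, and take

$$\varphi_j(s,y)=\varphi(9s_1-1)\,\varphi\big(N(9y_1-1)-j+1\big).\tag{6.5}$$

Let $\theta=\delta/2$, and let the surrogate be the problem with $\sigma=0$. Assumptions (A1)–(A3) hold with an absolute constant $K_0$, because no regularity in $y$ is required. Apply Lemma 6.1 with $N=\lfloor c_2\delta^2H^4/\epsilon^2\rfloor$, where $c_2$ is small enough that the error bound exceeds $\epsilon$. The condition $\epsilon\le c\,\delta H^2$ ensures $N\ge32$. $\blacksquare$

The bound on total cost in Theorem 4.3 requires fast integration of maxima of polynomials. The next lemma provides it. Its proof combines the one-dimensional idea behind the Yomdin–Gromov lemma (Gromov, 1987) with the change of variables of Korobov (1963).

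**Lemma 6.2:** *Let $g(v,y)$ be a bounded semialgebraic function of a parameter $v$ and of $y\in[0,1]^d$, and let $\tau>0$. Given $v$ and $\eta\in(0,1]$, one can compute $\int g(v,y)\,dy$ to within $\eta$ in $O(\eta^{-\tau})$ operations. The constant depends only on $g$ and $\tau$.*

**Proof:** We use induction on $d$. If $d=0$, the condition $g(v)\le z$ is a fixed Boolean combination of polynomial inequalities in $(v,z)$, so bisection on $z$ suffices.

Let $d\ge1$, put $w=(v,y_1,\dots,y_{d-1})$, and fix an integer $m\ge2/\tau$. By smooth cell decomposition (van den Dries, 1998, Chapters 3 and 7), there are finitely many semialgebraic functions $0=x_0(w)\le\dots\le x_M(w)=1$ with the following property. On each interval $(x_i,x_{i+1})$, the function $g(w,\cdot)$ is $C^{m+1}$ and each of its first $m+1$ derivatives has constant sign.

Let $g_i$ be this piece, rescaled to $(0,1)$, and write $\bar x=\min(x,1-x)$. We claim that, uniformly in $w$,

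$$|g_i^{(j)}(x)|\le C_j\,\bar x^{-j},\qquad0\le j\le m.$$

The case $j=0$ is boundedness. For $j\ge1$, the function $|g_i^{(j)}|$ is monotone, so it is at least $|g_i^{(j)}(x)|$ on an interval of length $\bar x/2$ on one side of $x$. Integrating over that interval gives

$$|g_i^{(j)}(x)|\,\bar x/2\le2C_{j-1}(\bar x/2)^{1-j},$$

which proves the claim.

Let $\psi$ be the polynomial with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(z)$ proportional to $z^m(1-z)^m$. By the claim and the chain rule, $(g_i\circ\psi)^{(j)}(z)=O(\bar z^{-j})$ for $j\le m$. The $j$th derivative of $\psi'$ is $O(\bar z^{m-j})$. Hence

$$G(w,z)=\psi'(z)\sum_i(x_{i+1}-x_i)\,g_i(\psi(z))$$

is semialgebraic, and its derivatives in $z$ of orders $0,\dots,m$ are bounded on $(0,1)$ uniformly in $w$. Also $\int G(w,z)\,dz=\int g(w,x)\,dx$.

A composite interpolatory rule with $O(\eta^{-1/m})$ interior nodes $z_l$ therefore integrates $G(w,\cdot)$ to within $\eta/2$ for all $w$. Its weights have bounded absolute sum. It remains to integrate each $G(w,z_l)$ over $y_1,\dots,y_{d-1}$ to within a small multiple of $\eta$. For this, apply the induction hypothesis to the single function $G$, with parameter $(v,z_l)$ and exponent $\tau/2$. $\blacksquare$

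**Proof of Theorem 4.3:** After $u$ and $\epsilon$ are divided by a constant, (A1) and (A2) hold with $K=R\sqrt d$.

*Evaluations.* Divide $S$ into $k^d$ equal cubes. In each, take a tensor grid of $r^d$ interior nodes in fixed relative positions. Let $z_i$ be the nodes and $e_i$ the Lagrange basis functions, each supported on one cube. Put

$$u_0(s,a)=\sum_iu(z_i,a)\,e_i(s),\qquad p_0(y|s,a)=\sum_{i,j}p(z_j|z_i,a)\,e_i(s)\,e_j(y).$$

This takes $O(k^{2d})$ evaluations. The interpolation operators are uniformly bounded and reproduce polynomials of total degree below $r$. By Taylor's theorem, (A3) holds with $\delta=O(k^{-r})$.

Choose $k=\lceil C(H^2/\epsilon)^{1/(d+r)}\rceil$, with $C$ large enough that $\delta\le K$. Then $\delta^2H^4/\epsilon^2=O(k^{2d})$, and Theorem 4.1(b) gives the bound on $n^{unif}$.

*Total cost.* We use Theorem 4.1(a), and show that one application of $\hat{\mathcal G}$ can be carried out in $\tilde O(k^{2d})$ operations. Replace the random term $I$ in (3.4) by

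$$I(s,a)=\sum_{i,j}p(z_j|z_i,a)\,e_i(s)\,I_j,$$

where the numbers $I_j$ satisfy $\big|I_j-\int e_jW_{-1}\big|\le c\,\eta k^{-d}$. For small $c$, this is within $\eta$ of $\int W_{-1}p_0$ at every $(s,a)$, so Theorem 3.1 remains valid.

By (6.1), every known part $f(\cdot,a)$ is a combination of the $e_i$. Its coefficients are its values at the nodes, and they are bounded by $b=C'HJ$. Rescale a cube to $[0,1]^d$. Then $e_jW_{-1}/b$ is one of $r^d$ fixed bounded semialgebraic functions, whose parameters are $H/b$ and the local coefficients of $f/b$. We have $b/\eta=\tilde O(H^2/\epsilon)$. So Lemma 6.2, with $\tau<d/(d+r)$, computes each of the $O(k^d)$ numbers $I_j$ in $O(k^d)$ operations.

Locating a point in its cube takes $O(\log 2k)$ operations, after which $f$ and the nonzero $e_j$ take $O(1)$. Hence the samples in (3.4) and all the numbers $\xi(e_j)$ cost $\tilde O(k^{2d})$. The coefficients of (6.1) then come from one matrix-vector product per action, at cost $O(k^{2d})$. There are $\tilde O(H)$ applications in all.

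*Lower bound.* Divide $B\times B$ into $N=k^{2d}$ congruent boxes by cutting each side into $k$ parts. Let $\varphi_j$ be the product of rescaled copies of $\varphi$ on the $j$th box, and let $\theta=k^{-r}$. The resulting problems lie in $\mathcal C^r(R_0)$. Lemma 6.1 gives an error of at least $c_3H^2k^{-r-d}$, which exceeds $\epsilon$ for $k=\lfloor c_4(H^2/\epsilon)^{1/(d+r)}\rfloor$ with $c_4$ small. The lemma requires $k^r\ge2H$ and $N\ge32$. Both hold when $\epsilon\le cH^{1-d/r}$ with $c$ small. $\blacksquare$

**Proof of Theorem 4.4:** After rescaling $u$ and $\epsilon$, (A1) and (A2) hold with $K=R(\sum_j\gamma_j^2)^{1/2}$, which does not depend on $d$. We build the surrogate by weighted sparse grid interpolation, following Smolyak (1963) and Wasilkowski and Woźniakowski (1999).

In one variable, let $U_0g=g(0)$. For $k\ge1$, let $U_k$ interpolate by polynomials of degree below $r$ at $r$ nodes in each of $2^k$ equal intervals. Put $\Delta_0=U_0$ and $\Delta_k=U_k-U_{k-1}$. Then $\|\Delta_1g\|\le C\|g'\|$, and $\|\Delta_kg\|\le C2^{-rk}\|g^{(r)}\|$ for $k\ge2$.

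Let $g$ be $u(\cdot,a)$ or $p(\cdot|\cdot,a)$, and let $\gamma_{(i)}$ be the weight of its $i$th variable. Applying these bounds one variable at a time shows that the tensor product $\Delta_{\mathbf k}$ satisfies

$$\|\Delta_{\mathbf k}g\|\le R\,b_{\mathbf k},\qquad b_{\mathbf k}=\prod_{i:k_i>0}C\gamma_{(i)}2^{-rk_i}.$$

It uses at most $n_{\mathbf k}=\prod_{i:k_i>0}2r\,2^{k_i}$ evaluations. The series $\sum_{\mathbf k}\Delta_{\mathbf k}g$ converges absolutely. Its sum is $g$, because its partial sums over cubes of indices are the tensor product interpolants.

Fix $0<\alpha<r$ and put $\zeta=1/(1+\alpha)$. Then $\zeta>1/(r+1)$, and each weight occurs at most twice, so

$$\sum_{\mathbf k}b_{\mathbf k}^\zeta\,n_{\mathbf k}^{1-\zeta}\le\prod_{j\ge1}(1+C'\gamma_j^\zeta)^2=:C''<\infty.$$

Keep the terms with $b_{\mathbf k}\ge x\,n_{\mathbf k}$. They use at most $C''x^{-\zeta}$ evaluations, and the omitted terms sum to at most $RC''x^{1-\zeta}$. Thus a surrogate of accuracy $\delta$ costs $O(\delta^{-1/\alpha})$ evaluations, uniformly in $d$. It can be computed at a point in time polynomial in $d$ and $1/\delta$.

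Take $\delta=(\epsilon/H^2)^{2\alpha/(2\alpha+1)}$. Then

$$\delta^{-1/\alpha}=\delta^2H^4/\epsilon^2=(H^2/\epsilon)^{2/(2\alpha+1)}.$$

Theorem 4.1, with $\alpha$ close enough to $r$, gives all the upper bounds.

For the lower bound, use (6.5) with $\theta=N^{-r}$. These problems depend only on $s_1$ and $y_1$, so they lie in $\mathcal M^r(R_0,\gamma)$. Lemma 6.1 gives an error of at least $c_5H^2N^{-r-1/2}$. This exceeds $\epsilon$ for $N=\lfloor c_6(H^2/\epsilon)^{2/(2r+1)}\rfloor$ with $c_6$ small. Since $4r/(2r+1)>1$, the requirements $N^r\ge2H$ and $N\ge32$ hold whenever $\epsilon\le c(r)$. $\blacksquare$
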